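# HOW MUCH MUST AN ADVERSARY KNOW? THE BUDGET–KNOWLEDGE LAW OF NOISE-FREE INDISTINGUISHABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-free indistinguishability asks a deterministic algorithm to return exactly the same output on $n$ random benign samples $\mathsf R$ and on $\mathsf R\cup\mathsf A$, where $\mathsf A$ holds up to $c$ arbitrary samples. Its current guarantees do not distinguish poison crafted after reading $\mathsf R$ from an artwork finished before $\mathsf R$ was drawn. We ask how the best failure probability depends on the number $\ell$ of bits about $\mathsf R$ used to choose $\mathsf A$. For deciding a vote, uniformly over all benign distributions with enough min-entropy and for $c\le n^{1-\gamma}$, the answer is
$$\Theta\Big(\min\Big\{\frac{2^\ell ck}{n},\ \sqrt{\frac{ck}{n}},\ 1\Big\}\Big),\qquad k=\min\{c,\ \ell+\log(2n/c)\}.$$
Hence the failure probability can vanish exactly when $c\cdot\min\{c,\ell\}=o(n)$. For data fixed in advance, the optimal rate is $c\min\{c,\log n\}/n$, which is quadratic for small groups. At that additive cost, any randomized training algorithm can be made deterministic. The lower bound applies to every deterministic algorithm with a nontrivial output.

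## 1 INTRODUCTION

Distribution-Specific Indistinguishability (DiSI) (Anonymous, 2027) controls the influence of a subset $\mathsf A$ of the training data by using the randomness of the remaining data $\mathsf R$. It is proposed for poisoning, memorization, copyright and membership inference. All four are analyzed against one adversary, who sees $\mathsf R$ in full. Three issues remain.

**(i) Adversarial Knowledge.** A sensitive record is usually not a function of the other records. A poisoner may have seen only a few released statistics.

**(ii) Unknown Distributions.** The existing certificates require gap conditions on the benign distribution, which can fail.

**(iii) Optimality.** Without lower bounds, a weak operator cannot be told apart from a limit of noise-free training itself.

### 1.1 Exact-Agreement Methodology

DiSI is obtained from operators $\Phi$ for which $\Phi(\mathsf R\cup\mathsf A)=\Phi(\mathsf R)$ except with probability $\Delta$. Every property of the reference output then passes to the contaminated output with loss $\Delta$.

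Deng et al. (2021) studied the same game for feature selection with the Lasso. They constructed distributions on which an adversary who sees the clean data is provably stronger than one who does not. They examined partial knowledge experimentally.

### 1.2 Full-Knowledge Indistinguishability Control

Against an adversary who sees everything, concentration of measure stops deterministic learners at about $\sqrt n$ corruptions (Harper, 1966; Mahloujifar et al., 2019). Majority vote meets this barrier with rate $O(c/\sqrt n)$. An algorithm with its own coins can compare the vote to a random threshold and obtain $O(c/n)$.

**Limitation of Full Knowledge:** Concentration produces an attack tailored to the entire sample. It does not say how much of that information is needed, and so how much of the gap between $c/n$ and $c/\sqrt n$ a given application must pay.

### 1.3 Our Contributions

We measure the adversary's knowledge in bits and determine its effect.

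i) **The Budget–Knowledge Law**: Section 2 gives the minimax rate up to constants for every $\ell$. Its lower bound interpolates between bounds of Kahn–Kalai–Linial, Talagrand and Harper type, using insertions only.

ii) **Optimal Operators**: Section 3 constructs operators that attain the rate without knowing the benign distribution. Operators that see only a two-bin vote histogram cannot benefit from the adversary's ignorance.

iii) **Applications**: Section 4 makes a whole training run deterministic while protecting fixed data. The added failure probability does not depend on the model dimension or the number of iterations.

## 2 Theoretical Foundation of Bounded-Knowledge Indistinguishability

### 2.1 Input Data Model

Samples lie in $\mathcal X=\{0,1\}^b$, and $\mathsf R$ consists of $n\ge4$ i.i.d. samples from $\mathcal D$. The budget satisfies $1\le c\le n/2$. Datasets are multisets. An *operator* is a deterministic function of datasets whose size is between $n$ and $n+c$. We write $\log$ for $\log_2$, and $\mathcal P_h$ for the distributions of min-entropy at least $h$, meaning that every atom has mass at most $2^{-h}$.

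**Definition 2.1 ($\ell$-Bit Inconsistency Rate).** For an integer $\ell\geq 0$, let
$$\Delta_\ell(\Phi,\mathcal D)=\max_{|\mathsf A_1|,\dots,|\mathsf A_{2^\ell}|\le c}\ \Pr_{\mathsf R}\big[\exists i:\ \Phi(\mathsf R\cup\mathsf A_i)\ne\Phi(\mathsf R)\big].$$

This is the best success probability of a computationally unbounded adversary who knows $\Phi$ and $\mathcal D$, learns any $\ell$-bit function of $\mathsf R$, and then inserts its samples. The case $\ell=0$ describes fixed data. For large $\ell$ we recover the inconsistency rate of Anonymous (2027).

Constant operators must be excluded, so we impose a minimal utility requirement. Call the first bit of a sample its *vote*. It could be the sign of one gradient coordinate.

**Definition 2.2 (Decisive Operator).** An operator is *decisive* if it outputs $v\in\{0,1\}$ whenever more than two thirds of the votes equal $v$.

### 2.2 The Optimal Inconsistency Rate

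Define
$$\operatorname{rate}(n,c,\ell)=\min\Big\{\frac{2^\ell ck}{n},\sqrt{\frac{ck}{n}},1\Big\},\qquad k=\min\{c,\ \ell+\log(2n/c)\}.$$

**Theorem 2.3 (Budget–knowledge law).** *There are an absolute constant $\kappa>0$ and, for each $\gamma\in(0,1)$, a constant $C_\gamma$ such that the following holds. If $c\le n^{1-\gamma}$, $b\le n^{1/\gamma}$ and $C_\gamma(\min\{c,\ell\}+\log n)\le h\le b-1$, then*
$$\kappa\operatorname{rate}(n,c,\ell)\ \le\ \inf_{\Phi\text{ decisive}}\ \sup_{\mathcal D\in\mathcal P_h}\Delta_\ell(\Phi,\mathcal D)\ \le\ C_\gamma\operatorname{rate}(n,c,\ell).$$

Table 1: Three regimes of Theorem 2.3. Rates are up to constants and capped at 1.

| Knowledge | Optimal noise-free rate |
|---|---|
| $\ell=0$ | $c\min\{c,\log n\}/n$ |
| $\log n\le\ell\le c$ | $\sqrt{c\ell/n}$ |
| $\ell\ge\max\{c,\log n\}$ | $c/\sqrt n$ |

So an adversary with $c+\log n$ well-chosen bits forces the same minimax rate as one who has read all $nb$ bits of the data.

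The lower bound needs none of the side conditions.

**Theorem 2.4 (Universal lower bound).** *Let $\Phi$ be any operator and $\mathcal D$ any distribution. If some set of outputs $\mathcal T$ satisfies $\Pr[\Phi(\mathsf R)\in\mathcal T]\in[1/3,2/3]$, then $\Delta_\ell(\Phi,\mathcal D)\ge\kappa\operatorname{rate}(n,c,\ell)$.*

By continuity, an operator that reliably distinguishes two distributions meets this hypothesis at some mixture of them.

The proof separates two ways in which resampling the data can change the output. The data may drift through nearly undecided states. An entropy bound limits the speed of this drift, so there are many such states, and the adversary can exploit them. This gives the term $\sqrt{ck/n}$. Alternatively, the data may jump out of a firmly decided state. Hypercontractivity forces such jumps to be frequent, which gives the term $2^\ell ck/n$.

Once the adversary knows a single bit, weakening exact agreement to closeness in distribution gains only a constant factor.

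**Corollary 2.5 (The DiSI parameter).** *For $\ell\ge1$, Theorems 2.3 and 2.4 remain true, with $\kappa/4$ in place of $\kappa$, if $\Delta_\ell$ is replaced by the largest total variation distance that an $\ell$-bit adversary can create between the laws of $\Phi(\mathsf R\cup\mathsf A)$ and $\Phi(\mathsf R)$.*

All proofs are in Appendix B.

## 3 Bounded-Knowledge Machine Learning

**Standing assumption and notation.** Our operators use a fixed public table $H$ indexed by subsets of $\mathcal X$. We draw it at random only to prove that a good table exists. Both $\mathcal D$ and the adversary may depend on it. Subsets of a dataset consist of distinct samples. Ties, and datasets with too few distinct samples, are handled by fixed defaults.

**Intuition and roadmap.** We extract the algorithm's coins from the data in a way that insertions rarely disturb. Selecting the sample of least hash value fails, because the adversary can insert a sample of smaller value. We therefore hash subsets. A subset containing two benign samples behaves as if its entry were freshly drawn. Section 3.1 uses this to obtain a seed that rarely changes, and Section 3.2 to obtain a threshold that moves little.

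### 3.1 Two Stable Seeds

**Algorithm 1 (Lowest Subset).** Each subset of size $c+2$ has a rank and a seed in $H$. On input $\mathsf X$, return the seed of the lowest-ranked such subset of $\mathsf X$.

**Algorithm 2 (Emptiest Bin).** Fix seeds $s_1,\dots,s_K$. Each pair $e$ has positive entries $H_1(e),\dots,H_K(e)$. On input $\mathsf X$, return the $s_j$ that maximizes $\operatorname{score}_j(\mathsf X)=\min_{e\subseteq\mathsf X}H_j(e)$.

**Theorem 3.1 (Seed removal).** *Let $\mathsf{Alg}_s$ be an operator depending on a random seed $s$, and let $\lambda(\mathsf R,o)\in[0,1]$ be a utility. There is a map $s(\cdot)$ such that $\Phi(\mathsf X)=\mathsf{Alg}_{s(\mathsf X)}(\mathsf X)$ has the following property. For every $\mathcal D\in\mathcal P_{C\log(nb)}$ and every fixed $\mathsf A$ with $|\mathsf A|\le c$,*
$$\Pr_{\mathsf R}[\Phi(\mathsf R\cup\mathsf A)\ne\Phi(\mathsf R)]\le\Pr_{\mathsf R,s}[\mathsf{Alg}_s(\mathsf R\cup\mathsf A)\ne\mathsf{Alg}_s(\mathsf R)]+\frac{Cc\min\{c,\log(nb)\}}{n},$$
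*and $|\mathbb E\lambda(\mathsf R,\Phi(\mathsf R))-\mathbb E\lambda(\mathsf R,\mathsf{Alg}_s(\mathsf R))|\le C/n$. Here $C$ is an absolute constant.*

For polynomial $b$, the added term vanishes for all $c=o(n/\log n)$.

### 3.2 A Stable Threshold

An adversary who learns the winning bin can attack Algorithm 2. The next operator spreads its dependence over all subsets of a fixed size $r$. Let $\bar v(\mathsf X)$ be the mean vote and $\mathcal N$ the standard normal distribution function.

**Algorithm 3 (Subset-Sum Threshold).** Compute
$$Z(\mathsf X)=\binom nr^{-1/2}\sum_{e\subseteq\mathsf X,\ |e|=r}H(e).$$
Output 1 if $\bar v(\mathsf X)>(1+\mathcal N(Z(\mathsf X)))/3$, and 0 otherwise.

**Theorem 3.2 (Robustness to leakage).** *If $c\le n^{1-\gamma}$ and $b\le n^{1/\gamma}$, there is a decisive operator with $\Delta_\ell\le C_\gamma\sqrt{c(\ell+\log n)/n}$ on every distribution of min-entropy at least $C_\gamma(\ell+\log n)$.*

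**Why not vote histograms?** The operators of Anonymous (2027) reduce each sample to its quantized vote. With two bins, this discards the entropy that makes ignorance costly for the adversary.

**Proposition 3.3 (Histogram barrier).** *Let $c\le n/8$. Every decisive operator that depends only on the votes has $\Delta_0=\Omega(\min\{1,c/\sqrt n\})$ for some $\mathcal D\in\mathcal P_{b-1}$.*

The same proof applies to every decisive operator on distributions supported on two samples with opposite votes. Some entropy assumption in Theorem 2.3 is therefore necessary.

## 4 Applications

### 4.1 Data-Poisoning Defense

In the range of Theorem 2.3, the optimal rate tends to zero if and only if $c\min\{c,\ell\}=o(n)$. Keeping the benign data confidential thus moves the tolerable budget from $\sqrt n$ to $n/\ell$ when $\ell\le\sqrt n$.

Confidentiality does not suffice at a constant contamination ratio $\varepsilon=c/n$. There, Theorem 2.4 gives every decisive operator a worst-case rate $\Delta_0=\Omega(\varepsilon\log(2/\varepsilon))$ for all large $n$.

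### 4.2 Memorization, Copyright, and Membership Inference

When the protected material is fixed, $\ell=0$, and Theorem 3.1 applies to an entire training run.

For example, run $T$ steps of gradient descent in dimension $d$, with per-sample gradients clipped to $[-1,1]^d$. At each step, round their mean to an independently and uniformly shifted grid of spacing $q$. While the two runs agree, each coordinate update differs with probability at most $2c/(qn)$. Removing the seed gives a deterministic algorithm with
$$\Delta_0=O\Big(\frac{dTc}{qn}+\frac{c\min\{c,\log(nb)\}}{n}\Big).$$
It needs no gap condition and never abstains. Each rounded coordinate is within $q/2$ of the mean clipped gradient.

More generally, suppose an algorithm has finitely many outputs, and its laws on $\mathsf R$ and $\mathsf R\cup\mathsf A$ are always within total variation $\delta$. Correlated sampling implements it with a seed so that the two outputs differ with probability at most $2\delta$ (Holenstein, 2007). Theorem 3.1 then gives $\Delta_0\le2\delta+O(c\min\{c,\log(nb)\}/n)$. This covers differentially private training, although its perturbations remain in the output as functions of the data.

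## 5 Limitations and Future Work

The tables are exponentially large and are only proved to exist. The operators are tuned to $n$, $c$ and $\ell$. Three directions remain. *Explicit tables*: an efficient construction would make the operators implementable. *Near-linear budgets*: our bounds need not match when $c=n^{1-o(1)}$. *Entropy*: we do not know whether min-entropy $O(\log n)$ suffices for all $\ell$.

## REFERENCES

Anonymous. Noise-free provable trustworthy machine learning via distribution-specific indistinguishability. Under review at ICLR, 2027.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

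E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.

S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, and A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. *NeurIPS*, 2021.

R. Eldan and R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. *STOC*, 2020.

R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.

U. Feige. Noncryptographic selection protocols. *FOCS*, 1999.

L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, 1966.

T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

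J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.

M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.

S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.

I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.

M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *GAFA*, 1993.

Y. Zhao. *Generalizations and Applications of Hypercontractivity and Small-Set Expansion*. PhD thesis, Carnegie Mellon University, 2021.

## A Additional Related Work and Comparison

**Adversarial knowledge.** The closest work is Deng et al. (2021), which separates the two extreme values of $\ell$ for one algorithm. Theorem 2.3 optimizes over all operators and covers every $\ell$. Blanc & Valiant (2025) make adaptive and oblivious adversaries equivalent by random subsampling, which a deterministic operator cannot perform. Iverson et al. (2026) bound how far an estimate moves under corruption, whereas we bound the probability that it moves at all. Cohen et al. (2026) extract coins from a sample for adaptive data analysis, where the coins need not survive insertions.

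**Lower-bound tools.** The logarithm at $\ell=0$ is the phenomenon of Kahn et al. (1988), and that endpoint is close to the version for global functions of Keevash et al. (2024). Step 1 of Appendix B.3 is essentially Talagrand's (1993) inequality, proved by the semigroup method of Ledoux (1994). Eldan & Gross (2020) and Eldan et al. (2022) unify these two phenomena for single-coordinate changes on the cube. Our problem involves many simultaneous insertions, an arbitrary alphabet, and attacks restricted to a list. The new step is to move through the level sets of a smoothed indicator while the semigroup runs, so that each layer of undecided states is charged once.

**Upper-bound tools.** Algorithm 1 adapts min-hashing (Broder, 1997). Algorithm 2 adapts the tribes function (Ben-Or & Linial, 1985) and lightest-bin selection (Feige, 1999), and shortens the seed as in Newman (1991). Lemma B.5 follows the probabilistic construction of two-source extractors (Chor & Goldreich, 1988). Random thresholds and shifted grids are standard in replicable learning (Impagliazzo et al., 2022).

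## B Proofs

Throughout, $\varepsilon=c/n$ and $L=2^\ell$. The symbol $\lesssim$ hides absolute constants.

### B.1 Analysis on Product Spaces

Let $\Omega$ be a finite probability space with full support, let $x\in\Omega^N$, and let $y\in\Omega$ be an independent sample. Write $x^{i\to y}$ for $x$ with coordinate $i$ replaced by $y$, and set $\partial_iF=F(x^{i\to y})-F(x)$. The noise operator $T_t$ keeps each coordinate with probability $t$ and resamples it otherwise. Let $\nabla_S=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)$, where $\mathbb E_i$ averages over coordinate $i$. In the orthogonal Efron–Stein decomposition,
$$T_tF=\sum_Wt^{|W|}F^{=W},\qquad\nabla_SF=\sum_{W\supseteq S}F^{=W}.$$
We use Bessel's inequality in the form $\sum_i\operatorname{Var}\mathbb E[Y\mid\xi_i]\le\operatorname{Var}Y$ for independent $\xi_i$.

For $f:\Omega^N\to\{0,1\}$ and $0<t<1$, put $w_t=w_t(x,i,y)=t^{-1}\partial_iT_tf$.

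**Lemma B.1.** *We have $|w_t|\le1$, and for all $x$ and $F$,*
$$\sum_i\mathbb E_yw_t^2\le\frac1{4t(1-t)},\qquad\frac{d}{dt}\langle F,T_tf\rangle=\sum_i\mathbb E[(\partial_iF)_+w_t].$$

*Proof.* Let $z$ be the noisy copy of $x$ and $\varphi_i(z_i)=\mathbb E[f(z)\mid x,z_i]$. Then $w_t=\varphi_i(y)-\varphi_i(x_i)$. Comparing two independent copies of $z_i$ gives $\operatorname{Var}\varphi_i(z_i)\ge t(1-t)\mathbb E_yw_t^2$. By Bessel's inequality these variances sum to at most $1/4$.

Next,
$$t\frac d{dt}\langle F,T_tf\rangle=\sum_i\langle F,\nabla_iT_tf\rangle=\frac12\sum_i\mathbb E[\partial_iF\,\partial_iT_tf].$$
Exchanging $x_i$ and $y$ changes the sign of both differences, which gives the identity. ∎

The next lemma is a form of global hypercontractivity (Keevash et al., 2024; Zhao, 2021). We include a proof for completeness.

**Lemma B.2.** $\|T_{1/2}u\|_4^4\le\sum_S\mathbb E_{x_S}\|\nabla_Su(x_S,\cdot)\|_2^4$.

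*Proof.* We allow $u$ to take values in a Hilbert space $\mathcal H$. For $N=1$, write $u=a+v$ with $a=\mathbb Eu$. Expanding and using $2|a||v|^3\le|a|^2|v|^2+|v|^4$ gives
$$\mathbb E|a+v/2|^4\le|a|^4+\tfrac74|a|^2\mathbb E|v|^2+\tfrac5{16}\mathbb E|v|^4\le\|u\|_2^4+\mathbb E|v|^4.$$
For general $N$, apply this inequality in the last coordinate. Bound the first resulting term by induction, viewing $u$ as a function of $N-1$ coordinates with values in $L^2(\Omega;\mathcal H)$. This yields the terms with $N\notin S$. Bound the second by induction applied to $\nabla_Nu(\cdot,x_N)$. This yields the terms with $N\in S$. ∎

**Lemma B.3.** *Suppose that $\Pr[f(\omega,\cdot)\ne f(\omega',\cdot)]\le2^{1-9m}$ whenever $|S|\le m$ and $\omega,\omega'\in\Omega^S$. Then*
$$\sum_i\mathbb Ew_t^4\le\frac{18e^{-m(1-t)}}{\sqrt t\,(1-t)}.$$

*Proof.* Fix $i,x_i,y$, and regard $a=\partial_if$ as a function of the other coordinates, so that $w_t=T_ta$. Split $w_t=w'+w''$ into degrees below $m$ and degrees at least $m$. Since $|w_t|\le1$ and one of the two parts has magnitude at least $|w_t|/2$,
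$$w_t^4\le16(w')^4+4(w'')^2.$$
The second part satisfies $\|w''\|_2^2\le t^m\|T_{\sqrt t}a\|_2^2$.

For the first part, write $w'=T_{1/2}u$ with $u=\sum_{|W|<m}(2t)^{|W|}a^{=W}$. Let $|S|<m$ and fix $x_S$. The functions $a^{=W}(x_S,\cdot)$ with $W\supseteq S$ are orthogonal. Also, $\nabla_Sa(x_S,\cdot)$ is a signed sum of $2^{|S|}$ averages of restrictions of $a$, each of squared norm at most $2^{1-9m}$. Hence
$$\|\nabla_Su(x_S,\cdot)\|_2^2\le4^m\|\nabla_Sa(x_S,\cdot)\|_2^2\le16^m2^{1-9m}.$$
Moreover, $\sum_S\|\nabla_Su\|_2^2=\sum_W2^{|W|}\|u^{=W}\|_2^2\le8^m\|T_{\sqrt t}a\|_2^2$. Lemma B.2 therefore gives $\|w'\|_4^4\le2\cdot4^{-m}\|T_{\sqrt t}a\|_2^2$.

Altogether, $\mathbb Ew_t^4\le36e^{-m(1-t)}\mathbb Ew_{\sqrt t}^2$. Sum over $i$, and use Lemma B.1 and $1-\sqrt t\ge(1-t)/2$. ∎

### B.2 From Insertions to Resampling

In the setting of Theorem 2.4, replace $\Phi$ by $\mathbf 1\{\Phi\in\mathcal T\}$, which can only decrease $\Delta_\ell$. Write $\Delta=\Delta_\ell(\Phi,\mathcal D)$. We may assume $\Delta\le1/100$.

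Choose positive integers $B,N,m$ with
$$NB\ge n,\qquad(N+m)B\le n+c.\tag{1}$$
Let $\Omega$ be the space of blocks of $B$ i.i.d. samples, and let $f(x)$ be the value of $\Phi$ on the union of the $N$ blocks of $x$. Let $\mathsf R$ be the first $n$ samples and $\mathsf A_0$ the rest. These are independent, so $\Pr[f(x)\ne\Phi(\mathsf R)]\le\Delta$. In particular, $\operatorname{Var}f\ge1/5$.

Let $I\subseteq[N]$ be an independent random set and $x'$ an independent copy of $x$. Obtain $z$ from $x$ by replacing $x_I$ with $x'_I$.

**Lemma B.4.** *There are sets $G_0\subseteq\{f=0\}$ and $G_1\subseteq\{f=1\}$ such that*
$$\Pr[x\notin G_0\cup G_1]\le4\Delta,\qquad\Pr[x\in G_0,\ z\in G_1,\ |I|\le m]\le8\Delta/L.$$

*Proof.* Let $p(x)=\Pr[|I|\le m,\ \Phi(x\cup x'_I)\ne f(x)\mid x]$. Draw $L$ independent copies of $(I,x')$. By (1), the multisets $\mathsf A_0\cup x'_I$ with $|I|\le m$ form an admissible list, and this list is independent of $\mathsf R$. Hence $\mathbb E[1-(1-p)^L]\le2\Delta$, and so $\mathbb E\min\{1,Lp\}\le4\Delta$.

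Put $G_a=\{f=a,\ p\le1/L\}$. The first claim follows, as does $\mathbb E[p\,\mathbf 1\{p\le1/L\}]\le4\Delta/L$.

If $x\in G_0$ and $z\in G_1$, then the value of $\Phi$ on $x\cup x'_I=z\cup x_I$ differs from $f(x)$ or from $f(z)$. The triples $(I,x,x'_I)$ and $(I,z,x_I)$ have the same law. Each alternative, together with $|I|\le m$, therefore has probability at most $4\Delta/L$. ∎

### B.3 Proof of Theorem 2.4

Write $\Gamma F(x)=\sum_i\mathbb E_y(\partial_iF)_+^2$.

**Step 1: bounded $k$.** Take $B=\lceil c/2\rceil$, $N=\lceil n/B\rceil\le3/\varepsilon$ and $m=1$, so that (1) holds. Let $I$ be a uniform singleton and $F=\mathbf 1_{G_1}$. Then $\Gamma F$ vanishes on $G_1$ and equals $N\Pr[z\in G_1\mid x]$ elsewhere. Integrating Lemma B.1, and using Cauchy–Schwarz and Lemma B.4,
$$\tfrac15-4\Delta\le\operatorname{Cov}(F,f)\le\tfrac\pi2\,\mathbb E\sqrt{\Gamma F}\le\tfrac\pi2\Big(4\Delta\sqrt N+\sqrt{8N\Delta/L}\Big).$$
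Thus $\Delta\gtrsim\min\{L\varepsilon,\sqrt\varepsilon\}$. This proves the theorem when $k<1000$.

**Step 2: layers.** Now let $k\ge1000$, and set
$$J=\lfloor k/1000\rfloor,\quad m=12J,\quad B=\lfloor c/(25J)\rfloor,\quad N=\lceil n/B\rceil+m,\quad\rho=\frac m{8N}.$$
Then (1) holds. Also $N\le63J/\varepsilon$, so $\rho\ge\varepsilon/42$. Let $I$ contain each index independently with probability $\rho$, and take $G_0,G_1$ from Lemma B.4. We have
$$\nu:=\Pr[|I|\ge m]\le(e/8)^m\le4^{-J-2}.$$

Define $g(x)=\Pr[z\in G_1\mid x]>0$ and $g^\circ(x)=\Pr[z\in G_1,|I|\le m\mid x]$, so that $g\le g^\circ+\nu$. Partition $\Omega^N$ into
$$V_1=G_1\cap\{g\ge1/4\},\qquad V_0=G_0\cap\{g^\circ\le4^{-J-2}\},$$
and the remaining set $U$.

For $x\in G_1\setminus V_1$, the event $\{z\notin G_1,|I|\le m\}$ has conditional probability at least $1/2$. Lemma B.4 and the symmetry between $x$ and $z$ then give $\Pr[G_1\setminus V_1]\le24\Delta$. Markov's inequality gives $\Pr[G_0\setminus V_0]\le4^{J+2}\cdot8\Delta/L$. Therefore
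$$\zeta:=\Pr[U]\lesssim\Delta+4^J\Delta/L.\tag{2}$$

For $1\le j\le J$, define
$$F_j=\min\{1,(2^{j+1}\sqrt g-1)_+\}.$$
This function is $0$ where $g\le4^{-j-1}$ and $1$ where $g\ge4^{-j}$. The $F_j$ increase with $j$, and all of them equal $f$ outside $U$.

**Step 3: the drift is slow.** Fix $x$, write $g=g(x)$, and let $\psi_i(y)=\Pr[z\in G_1\mid x,\ i\in I,\ x'_i=y]$. Then
$$g(x^{i\to y})=(1-\rho)\psi_i(y)+\rho\,\mathbb E_y\psi_i.\tag{3}$$
The variables $\xi_i=(\mathbf 1\{i\in I\},x'_i)$ are independent. Conditioning on $z\in G_1$ gives a law of relative entropy $\ln(1/g)$ with respect to theirs. This is at least the sum of the relative entropies of the marginals. Applying $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ to each marginal, and keeping only the outcomes with $i\in I$, gives
$$\rho\sum_i\mathbb E_y(\sqrt{\psi_i}-\sqrt g)^2\le g\ln(1/g).$$
The function $v\mapsto(\sqrt v-\sqrt g)^2$ is convex, so by (3) the same bound holds with $g(x^{i\to y})$ in place of $\psi_i(y)$. Since $F_j$ cannot increase from the value 1,
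$$\Gamma F_j\lesssim\varepsilon^{-1}4^jg\ln(1/g)\,\mathbf 1\{g<4^{-j}\}.\tag{4}$$

**Step 4: jumps are rare.** Fix $x\in V_0$. Define $\psi_i^\circ$ like $\psi_i$, using the event $\{z\in G_1,|I|\le m\}$. Then $\psi_i\le\psi_i^\circ+\nu$ and $\rho\,\mathbb E_y\psi_i^\circ\le g^\circ$. By (3),
$$g(x^{i\to y})\le\psi_i^\circ(y)+g^\circ+\nu.$$
If $\partial_iF_j>0$, the left side exceeds $4^{-j-1}$, and hence $\psi_i^\circ(y)-g^\circ\ge4^{-j-2}$. Bessel's inequality for the $\xi_i$ gives $\rho\sum_i\mathbb E_y(\psi_i^\circ-g^\circ)^2\le g^\circ$. Apply Markov's inequality, and average over $x$ using Lemma B.4:
$$\sum_i\Pr[x\in V_0,\ \partial_iF_j>0]\lesssim\frac{16^j\Delta}{L\varepsilon}.\tag{5}$$

**Step 5: moving through the layers.** Put $t_j=(1-j/J)^2$ and $f_j=T_{t_j}f-\mathbb Ef$. Then $f_J=0$ and $|f_j|\le1$. Summation by parts gives
$$\sum_{j=1}^J\langle F_j,f_{j-1}-f_j\rangle=\langle F_1,f_0\rangle+\sum_{j<J}\langle F_{j+1}-F_j,f_j\rangle\ge\tfrac15-2\zeta.$$
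By Lemma B.1, the left side equals
$$\sum_j\int_{t_j}^{t_{j-1}}\sum_i\mathbb E[(\partial_iF_j)_+w_t]\,dt.$$
We split this expression according to the location of $x$. Points of $V_1$ contribute nothing.

Let $x\in U$, and choose the integer $q$ with $4^{-q-1}\le g(x)<4^{-q}$. The substitution $t=(1-\delta)^2$, together with $1-t\ge\delta$, gives
$$\int_{t_j}^{t_{j-1}}\frac{dt}{2\sqrt{t(1-t)}}\le\frac2{\sqrt{jJ}}.$$
By Cauchy–Schwarz, Lemma B.1 and (4), the contribution of $x$ is at most a constant times
$$\frac1{\sqrt{\varepsilon J}}\sum_{1\le j\le q}2^{j-q}\sqrt{\frac{q+1}j}\lesssim\frac1{\sqrt{\varepsilon J}},$$
where we used $(q+1)/j\le q-j+2$.

On $V_0$, use $(\partial_iF_j)_+\le\mathbf 1\{\partial_iF_j>0\}$, Hölder's inequality and (5). Combining the three parts,
$$1\lesssim\zeta+\frac\zeta{\sqrt{\varepsilon J}}+\Big(\frac\Delta{L\varepsilon}\Big)^{3/4}\Lambda,\qquad\Lambda=\sum_j8^j\int_{t_j}^{t_{j-1}}\Big(\sum_i\mathbb Ew_t^4\Big)^{1/4}dt.\tag{6}$$

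Lemma B.1 always gives $\Lambda\lesssim8^J$. We claim also that
$$\Delta\le2^{-108J}\quad\Longrightarrow\quad\Lambda\lesssim J^{-3/4}.\tag{7}$$
Fixing at most $m$ blocks leaves at least $n$ benign samples. Taking $n$ of them as the reference shows that any two assignments to those blocks give different values of $f$ with probability at most $2\Delta$. So Lemma B.3 applies. On $[t_j,t_{j-1}]$ we have $j-1\le J(1-t)$. Since $m/4=3J$ and $\ln8<2.1$,
$$\Lambda\lesssim\int_0^1e^{-0.9J(1-t)}\,t^{-1/8}(1-t)^{-1/4}\,dt\lesssim J^{-3/4}.$$

**Step 6: conclusion.** Suppose that $\Delta\le\kappa\min\{L\varepsilon k,\sqrt{\varepsilon k},1\}$ with $\kappa\le1$. Recall that $k\le\log(2L/\varepsilon)$ and $J\ge k/2000$.

If $L\ge(2/\varepsilon)^2$, then $k\le\frac32\log L$, so $16^J\le\sqrt L\le L\varepsilon$. By (2), $\zeta\lesssim\Delta$. The bound $\Lambda\lesssim8^J$ makes the last term of (6) $O(\Delta^{3/4})$.

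If $L<(2/\varepsilon)^2$, then $\varepsilon\le2^{1-k/3}$, so $\sqrt{\varepsilon k}\le2^{-k/8}\le2^{-108J}$. By (7), the last term of (6) is $O(\kappa^{3/4})$. Also $4^J\Delta/L\le\kappa4^J\varepsilon k\le\kappa\sqrt{\varepsilon k}$, so $\zeta\lesssim\kappa\sqrt{\varepsilon k}\le\kappa$.

In both cases, (6) yields $1\lesssim\kappa^{3/4}$. This is false for a sufficiently small absolute constant $\kappa$. ∎

### B.4 Fixed Tables Behave Like Fresh Ones

Let the entries $H(e)$ be independent. Call $e$ *fresh* for $\mathsf A$ if it has at least two elements outside $\mathsf A$. Let $\mathbb E^{\mathsf A}$ denote expectation over the fresh entries, with all other entries fixed. Call $\mathsf R$ *proper* if its samples are distinct and lie outside $\mathsf A$.

**Lemma B.5.** *Let $Q(H,\mathsf R,\mathsf A)\in[0,1]$ depend on $H$ only through the entries with $e\subseteq\mathsf R\cup\mathsf A$. Let $0<\xi<1$, $M=\lceil bn^4/\xi^2\rceil$ and $h\ge\log(2M^2/\xi)$. With probability at least $1-2^{-M}$ over $H$, every $\mathcal D\in\mathcal P_h$ and every $\mathsf A$ with $|\mathsf A|\le c$ satisfy*
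$$\Pr[\mathsf R\text{ is not proper}]\le\xi,\qquad\big|\mathbb E_{\mathsf R}[Q-\mathbb E^{\mathsf A}Q]\big|\le2\xi.$$

*Proof.* Fix $\mathsf A$ and a set $S$ of $M$ samples disjoint from it, and condition on the entries that are not fresh. Consider the average of $Q$ over all $n$-subsets $\mathsf R$ of $S$.

Group the fresh sets $e\subseteq S\cup\mathsf A$ by the two least elements of $e\cap S$. There are at most $M^2/2$ independent groups. A group matters only when both of its elements lie in $\mathsf R$, so it changes the average by at most $n^2/M^2$. By McDiarmid's inequality, the average deviates from its conditional mean by more than $\xi$ with probability at most
$$2e^{-4\xi^2M^2/n^4}\le2e^{-4bM}.$$
A union bound over the at most $2^{3bM}$ pairs $(S,\mathsf A)$ gives failure probability at most $2^{-M}$.

Now generate $\mathsf R$ as the first $n$ of $M$ independent draws from $\mathcal D$. These draws are distinct and avoid $\mathsf A$ except with probability $(M^2+Mc)2^{-h}\le\xi$. Conditionally on their forming such a set $S$, the dataset $\mathsf R$ is a uniform $n$-subset of $S$. Both claims follow. ∎

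### B.5 Proof of Theorem 3.1

Apply Lemma B.5 with $\xi=1/n$ to the disagreement indicator and to $\lambda(\mathsf R,\Phi(\mathsf R))$. It then suffices to prove both bounds for each proper $\mathsf R$ under $\mathbb E^{\mathsf A}$. Disagreement requires either that $s(\mathsf R\cup\mathsf A)\ne s(\mathsf R)$, or that $\mathsf{Alg}_{s(\mathsf R)}$ disagrees on the two datasets.

**Algorithm 1.** Give each $(c+2)$-subset a uniform rank in $[0,1]$ and an independent copy of the seed. Every such subset is fresh, so $s(\mathsf R)$ has exactly the law of the seed. The lowest-ranked subset of $\mathsf R\cup\mathsf A$ is uniform, and it meets $\mathsf A$ with probability at most $c(c+2)/n$. If it does not, the seed is unchanged.

**Algorithm 2.** Let $K=10bn^3$. There are at most $2^{3bn}$ pairs $(\mathsf R,\mathsf A)$. By Hoeffding's inequality and a union bound, we can fix $s_1,\dots,s_K$ so that, for every such pair, a uniform $s_j$ reproduces the disagreement probability and the expected utility to within $1/n$.

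Let the $H_j(e)$ be independent standard exponentials, and put $\theta=\ln(Kn)/\binom n2$. For a given pair $e$, the Chernoff bound shows that more than $2\theta K$ of its entries are at most $\theta$ with probability at most $e^{-\theta K/3}\le e^{-6bn}$. There are fewer than $4^b$ pairs. We can therefore choose a table in which this never happens and which satisfies Lemma B.5.

Call $j$ *spoiled* if $H_j(e)\le\theta$ for some pair $e\subseteq\mathsf R\cup\mathsf A$ meeting $\mathsf A$. There are at most $2cn$ such pairs, and none is fresh. Under $\mathbb E^{\mathsf A}$, the spoiled indices thus form a fixed set of density at most $4cn\theta\lesssim c\log(nb)/n$.

The scores of $\mathsf R$ are i.i.d. exponentials of rate $\binom n2$. So the winning index is uniform, and its score exceeds $\theta$ with probability at most $1/n$. If the winner is unspoiled and has score at most $\theta$, then inserting $\mathsf A$ preserves its score and cannot raise any other score. The seed is then unchanged.

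Choosing the better of the two algorithms proves the theorem. ∎

### B.6 Proof of Theorem 3.2

We may assume that $n$ is large in terms of $\gamma$. Use Algorithm 3 with $r=\lceil7/\gamma^2\rceil$ and standard normal entries. It is decisive because its threshold lies in $(1/3,2/3)$.

**Entries that are not fresh.** For each $\mathsf A$, group these entries by $e\setminus\mathsf A$, which is empty or a singleton. Each group sum is a centered normal variable of variance at most $c^r$. Over all $\mathsf A$ there are at most $2^{4bc}$ groups. With probability at least $0.9$, every group sum therefore has magnitude at most $4\sqrt{bc}\,c^{r/2}$. For proper $\mathsf R$, their total contribution to $Z(\mathsf R\cup\mathsf A)-Z(\mathsf R)$ is then at most
$$4(n+1)\sqrt{bc}\,(rc/n)^{r/2}\le1/n$$
in magnitude.

**Fresh entries.** At most $c\binom{n+c-1}{r-1}$ subsets of size $r$ meet $\mathsf A$. Under $\mathbb E^{\mathsf A}$, the rest of the difference is thus a centered normal variable of variance $O_\gamma(\varepsilon)$. Put $\xi=1/(Ln)$. For a suitable $\sigma=O_\gamma(\sqrt{\varepsilon(\ell+\log n)})$, the event
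$$E_{\mathsf A}=\{|Z(\mathsf R\cup\mathsf A)-Z(\mathsf R)|>\sigma\}$$
has probability at most $\xi$ under $\mathbb E^{\mathsf A}$.

Let $E$ be the event that the threshold computed from $\mathsf R$ is within $\varepsilon+\sigma$ of $\bar v(\mathsf R)$. For proper $\mathsf R$, this threshold is uniform on $[1/3,2/3]$ under $\mathbb E^\emptyset$. So $E$ has probability at most $6(\varepsilon+\sigma)$.

Insertions move the mean vote by at most $\varepsilon$. A change of output therefore implies $E$ or $E_{\mathsf A}$. Apply Lemma B.5 to both indicators, which requires min-entropy $O_\gamma(\ell+\log n)$, and take a union bound over the list:
$$\Delta_\ell\le6(\varepsilon+\sigma)+3\xi+4L\xi=O_\gamma\big(\sqrt{\varepsilon(\ell+\log n)}\big).\qquad∎$$

### B.7 Proofs of Theorem 2.3, Corollary 2.5 and Proposition 3.3

Let $\mathcal D_p\in\mathcal P_{b-1}$ have a Bernoulli($p$) vote and $b-1$ further independent uniform bits.

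**Theorem 2.3.** For a decisive operator, $\Pr[\Phi(\mathsf R)=1]$ passes continuously from 0 to 1 as $p$ does. Theorem 2.4 then gives the lower bound.

For the upper bound, note that $k\ge\gamma\min\{c,\ell+\log n\}$. Apply Theorem 3.1 to $\mathsf{Alg}_s=\mathbf 1\{\bar v>s\}$ with $s$ uniform on $[1/3,2/3]$. This algorithm is decisive for every seed and disagrees with probability at most $3c/n$. The resulting operator has
$$\Delta_\ell\le2^\ell\Delta_0=O_\gamma(2^\ell ck/n).$$

If $\ell+\log n\le c$, Theorem 3.2 gives the rate $O_\gamma(\sqrt{ck/n})$. Otherwise $k\ge\gamma c$, and we use majority vote. Its output can change only when the two benign counts differ by at most $c$. Each of these at most $c+1$ outcomes has a count in $[n/4,3n/4]$, and so has binomial probability $O(n^{-1/2})$ for every $p$. The rate is $O(c/\sqrt n)=O_\gamma(\sqrt{ck/n})$. Taking the best of these operators completes the proof. ∎

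**Corollary 2.5.** The total variation distance is at most the disagreement probability, which gives the upper bound.

For the lower bound, consider the Boolean operator $\mathbf 1\{\Phi\in\mathcal T\}$. Take a list of size $2^{\ell-1}$ attaining $\Delta_{\ell-1}\ge\Delta_\ell/2$. At least half of its success probability comes from one of the two values of the reference output. Attack only when the reference output has that value, and insert nothing otherwise. This uses at most $2^{\ell-1}+1\le2^\ell$ multisets and moves the probability of $\mathcal T$ by at least $\Delta_\ell/4$. ∎

**Proposition 3.3.** Let $a(j)$ indicate that the output is 1 on $n+c$ votes containing $j$ ones. Let $\mu(j)$ be the average of $a(j),\dots,a(j+c)$. Then $\mu(0)=0$, $\mu(n)=1$, and consecutive values of $\mu$ differ by at most $1/(c+1)$. Hence $\mu\in[1/4,3/4]$ on a run of at least $c/2$ consecutive integers. Decisiveness places this run inside $[n/4,3n/4]$.

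Choose $p$ so that $pn$ lies in the run. Under $\mathcal D_p$, the benign count falls in the run with probability $\Omega(\min\{1,c/\sqrt n\})$. When it does, inserting $c$ votes with a uniformly random number of ones changes the output with probability at least $1/4$. Some fixed choice of the inserted votes does at least as well. ∎
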